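\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Datasets of Newton-Type Methods for Binary Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many Hessian evaluations are needed to solve binary logistic regression. Consider $N$ samples in the unit ball of $\R^n$, a minimizer of norm at most $R$, and an accuracy $\eps\le N^{-1/2}$ in the average loss. The oracle complexity of deterministic second-order methods is then $\min\{n,\sqrt N,R^{2/3}\}$, up to powers of $\log(NR/\eps)$. One explicit family of datasets attains all three terms at once. For the matching upper bound, we show that dilations of the logistic loss add up to a self-concordant function, so that path following needs no access to individual samples. When sample weights are allowed, the lower bound $R^{2/3}$ also holds, up to a logarithmic factor and at inverse polynomial accuracy, for randomized methods that evaluate derivatives of any fixed order at polynomially many points per round.
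\end{abstract}

\section{Introduction}

We begin with notation. Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean norm, and $x^{(j)}$ is the $j$-th entry of a vector $x$. The tensor power $r^{\otimes s}$ equals $1$, $r$ and $rr^\top$ for $s=0,1,2$. We write $\phi(t):=\log(1+e^{-t})$, and often use
\begin{equation}\label{eq:phi}
\max\{0,-t\}\le\phi(t)\le e^{-t},\qquad |\phi'''(t)|\le\phi''(t)\le e^{-|t|}.
\end{equation}

This paper studies two questions.
\begin{itemize}\em
\item How many iterations does the best Newton-type method need on binary logistic regression?
\item Which datasets stay hard when exact Hessians, or derivatives of still higher order, are available?
\end{itemize}

A dataset consists of a matrix $A\in\R^{N\times n}$ with rows $a_i^\top$ and a label vector $b\in\{-1,1\}^N$. We normalize the features so that $\|a_i\|\le1$, and consider
\begin{equation}\label{eq:problem}
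l^*_{A,b}:=\min_{x\in\R^n}l_{A,b}(x),\qquad l_{A,b}(x):=\frac1N\sum_{i=1}^N\phi(b_ia_i^\top x).
\end{equation}
The loss depends only on the vectors $r_i:=b_ia_i$. We call $r_i^\top x$ the \emph{margin} of sample $i$, and specify a sample by writing down its margin. A point $x$ is an \emph{$\eps$-solution} if $l_{A,b}(x)-l^*_{A,b}\le\eps$.

A \emph{deterministic second-order method} $\cM$ produces inquiry points $x_1,x_2,\ldots$. At each of them an oracle returns the exact value, gradient and Hessian of $l_{A,b}$, and the next point is an arbitrary function of the answers so far. The method may know $n$, $N$, $\eps$ and a bound $R$ on the norm of a minimizer. Computation between inquiries is free. This model covers damped, regularized, trust-region and accelerated Newton methods, with every trial point counted as an inquiry.

Let $\cC(n,N,R,\eps)$ be the least $T$ such that some method of this kind has an $\eps$-solution among $x_1,\ldots,x_T$, on every dataset with at most $n$ features, at most $N$ samples and a minimizer of norm at most $R$.

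\subsection{Related Work}\label{sec:related}

Ouyang and Squires \cite{OS} asked whether logistic regression is easier than the general class of functions that contains it. They showed that it is not for deterministic first-order methods in high dimension, by constructing datasets on which the accelerated gradient rate is optimal. For solving \eqref{eq:problem} to high accuracy, three kinds of upper bounds are known. Here $R\ge2$ and $\eps\le1$.
\begin{itemize}
\item The loss is convex and $1$-Lipschitz. The center-of-gravity method therefore finds an $\eps$-solution with $O(n\log(R/\eps))$ first-order inquiries \cite{NY}. See \cite{OG} for sharp bounds on general convex functions in all dimensions.
\item The loss is quasi-self-concordant \cite{Bach}, that is, $|D^3l(x)[u,u,h]|\le\|h\|\,D^2l(x)[u,u]$. This gives global guarantees for Newton-type methods \cite{KSJ,MBR,Doikov}. Carmon et al.\ \cite{Ball} give a deterministic method that finds an $\eps$-solution with $R^{2/3}\log^{O(1)}(2R/\eps)$ evaluations of the loss and its first two derivatives.
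\item Interior-point methods take $\sqrt N$ Newton steps, up to logarithmic factors \cite{NN}. They attach a barrier to each sample, so they do not operate in the oracle model above.
\end{itemize}

The available lower bounds do not say whether these rates can be improved for logistic regression. Those for second-order and higher-order oracles \cite{ASS,AH}, for parallel methods \cite{Nem94}, and for ball oracles \cite{Ball} use specially designed convex functions that are not logistic losses. The exponent $2/3$ also governs linear separation by matrix-vector products \cite{KS,KOS}, but a Hessian contains $n$ matrix-vector products. We know of no earlier polynomial lower bound for general second-order methods on logistic regression.

\subsection{Motivation and Main Results}

Newton's method is the classical way to fit a logistic model, and in practice it usually stops after a few iterations. One may hope that a well designed variant always needs only polylogarithmically many. The datasets of \cite{OS} do not contradict this hope. The Hessian at the origin is proportional to $A^\top A$, and on those datasets the first Newton direction points exactly at the minimizer.

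The underlying difficulty is that $\phi''$ never vanishes. Lower bounds for general convex functions hide unexplored directions in regions where the function is flat, whereas every sample contributes to every Hessian of a logistic loss. We hide the unexplored samples by arranging that their contributions add up to something uninformative.

Our main result (Theorem \ref{thm:main}) is that, for $R\ge2$ and $0<\eps<2^{-15}$,
\begin{equation}\label{eq:main}
c\min\Big\{n,\ \sqrt N,\ \Big(\frac R{\log R}\Big)^{2/3},\ \Big(\frac R\eps\Big)^{2/5}\Big\}
\le\cC(n,N,R,\eps)\le
\min\big\{n,\sqrt N,R^{2/3}\big\}\log^{C}\frac{NR}{\eps},
\end{equation}
where $c,C>0$ are absolute constants. When $\eps\le N^{-1/2}$, the last term on the left can be dropped and the two sides agree up to logarithmic factors. Thus cutting planes, path following and accelerated Newton steps are each optimal in one regime. Even at constant accuracy, a number of Hessians polynomial in $R$ is necessary.

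Section \ref{sec:det} constructs the datasets and proves the lower bound in \eqref{eq:main}. Section \ref{sec:upper} supplies the missing upper bound, an oracle method with rate $\sqrt N$. Section \ref{sec:rand} uses a different construction, with sample weights, to show that randomization, higher derivatives and parallel inquiries do not improve the exponent $2/3$.

\section{Worst-Case Datasets for Deterministic Second-Order Methods}\label{sec:det}

\subsection{A Class of Isotropic Datasets}

Our datasets encode homogeneous linear inequalities that are hard to satisfy. The first lemma adds samples that fix the scale of a solution and guarantee a bounded minimizer. It will be used again in Section \ref{sec:rand}. Throughout, $y:=x^{(1)}$.

\begin{lem}\label{lem:anchor}
Let $g:\R^n\to[0,\infty)$ be convex, and let $W>0$ and $D\ge\eta\ge1$. Suppose that a point $\bar x$ satisfies $\bar x^{(1)}=\eta$, $\|\bar x\|\le D$ and $g(\bar x)\le1$. Define
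\begin{equation}\label{eq:anchor}
f(x):=g(x)+W\Big[2\phi\Big(\frac{y\log2}{\eta}\Big)+\phi\Big(-\frac{y\log2}{\eta}\Big)\Big]
+\sum_{j=1}^n\Big[\phi\Big(\frac{x^{(j)}}D\Big)+\phi\Big(-\frac{x^{(j)}}D\Big)\Big].
\end{equation}
Then $f$ has a unique minimizer $x^*$, and $\|x^*\|\le3D$. Moreover,
\[
f(x)-f(x^*)\ge g(x)-\tfrac54\ \text{ for all }x,\qquad
f(x)-f(x^*)\ge \tfrac W{25}-\tfrac54\ \text{ if }y\le\eta/2.
\]
\end{lem}

\begin{proof}
Up to an additive constant, $f$ equals $\tilde f(x):=g(x)+W[p(y/\eta)-p(1)]+\rho(x)$, where
\[
p(s):=2\log(1+2^{-s})+\log(1+2^s),\qquad \rho(x):=2\sum_{j}\log\cosh\frac{x^{(j)}}{2D}.
\]
The convex function $p$ is minimized at $1$, and $p(1/2)-p(1)=0.0414\ldots>1/25$. So the three terms of $\tilde f$ are nonnegative. The function $s\mapsto\log\cosh\sqrt s$ is concave and vanishes at zero, hence is subadditive. Therefore
\[
\frac{\|x\|}D-2\log2\le2\log\cosh\frac{\|x\|}{2D}\le\rho(x)\le\frac{\|x\|^2}{4D^2}.
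\]
It follows that $\tilde f$ is coercive and strictly convex, with $\tilde f(x^*)\le\tilde f(\bar x)\le5/4$. This gives both lower bounds. Finally, $\rho(x^*)\le5/4$ implies $\|x^*\|\le(5/4+2\log2)D\le3D$.
\end{proof}

Fix an integer $T\ge1$ and a number $\eta\ge8\log(8T)$. Set $n:=3T+2$ and write $x=(y,z)$ with $z\in\R^{3T+1}$. Let
\[
U=(u_{-T},\ldots,u_T,\,v_1,\ldots,v_T)
\]
be an orthonormal basis of $\R^{3T+1}$, and put $u_{T+1}:=u_{-T}$. The multiset $\cV$ consists of the following vectors, for $-T\le j\le T$ and $1\le t\le T$:
\begin{itemize}
\item[(a)] one copy of $u_{j+1}-u_j$;
\item[(b)] one copy of $u_{j+1}+u_j$;
\item[(c)] $12T$ copies of $-u_j/(6T)$;
\item[(d)] one copy of each of $\pm\sqrt{2+1/(6T)}\;v_t$.
\end{itemize}
Define
\begin{equation}\label{eq:g}
g_U(y,z):=\sum_{w\in\cV}\phi\Big(\frac{y+w^\top z}2\Big)+2T\,\phi\Big(\frac{u_0^\top z}{4T}-\frac y2\Big).
\end{equation}

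The last term asks for $u_0^\top z\ge2Ty$. The samples (a) pass this requirement along the chain $u_0,u_1,\ldots$, losing only $y$ at each link. The samples (b) erase the chain from the Hessian, but they create a gradient that points toward the solution. The samples (c) cancel that gradient. They must be short in order not to obstruct the solution, and hence numerous, which is why $N$ will be of order $T^2$. The directions in (d) absorb whatever new directions the method tries. Repeated constraints were used for a different purpose in \cite{DNT}, to bend the central path of a linear program.

\begin{lem}\label{lem:moments}
We have $\sum_{w\in\cV}w=0$ and $\sum_{w\in\cV}ww^\top=\big(4+\frac1{3T}\big)I$.
\end{lem}

\begin{proof}
The vectors (a) and (b) sum to $2\sum_ju_j$, the vectors (c) sum to $-2\sum_ju_j$, and the vectors (d) sum to zero. In the second sum, the cross terms of (a) and (b) cancel and leave $4\sum_ju_ju_j^\top$. The vectors (c) contribute $\frac1{3T}\sum_ju_ju_j^\top$, and the vectors (d) contribute $(4+\frac1{3T})\sum_tv_tv_t^\top$.
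\end{proof}

Let $f_U$ be the function \eqref{eq:anchor} with
\[
g=g_U,\qquad W=50T^2,\qquad D=6T^{3/2}\eta.
\]
Counting multiplicities, $g_U$ has $24T^2+20T+2\le46T^2$ terms, and $f_U$ has at most $206T^2$. Each term is of the form $\phi(r^\top x)$ with $\|r\|\le1$. We add zero samples until there are exactly $N:=210T^2$, and denote the average loss of this dataset by $l_U$. Thus $l_U-f_U/N$ is a constant that does not depend on $U$.

\begin{lem}\label{lem:gap}
The loss $l_U$ has a unique minimizer, of norm at most $18T^{3/2}\eta$. Every $x=(y,z)$ with $u_T^\top z=0$ satisfies
\[
l_U(x)-\min l_U\ge\min\Big\{\frac1{280},\frac{\eta}{1680\,T}\Big\}.
\]
\end{lem}

\begin{proof}
Let $\bar x:=(\eta,\,3T\eta\sum_ju_j)$. At $\bar x$, the samples (a), (b) and (d) have margin at least $\eta/2$. The samples (c) and the last term of \eqref{eq:g} have margin $\eta/4$. Hence $g_U(\bar x)\le46T^2e^{-\eta/4}\le1$. Also $\|\bar x\|^2=\eta^2(1+9T^2(2T+1))\le D^2$. So Lemma \ref{lem:anchor} applies and bounds the minimizer.

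Now let $u_T^\top z=0$. If $y\le\eta/2$, that lemma gives $f_U(x)-\min f_U\ge2T^2-5/4\ge3T^2/4$. If $y>\eta/2$, we keep only $T$ of the samples (a) and the last term of \eqref{eq:g}. By \eqref{eq:phi},
\[
g_U(x)\ge\frac12\sum_{j=0}^{T-1}\big(u_j^\top z-u_{j+1}^\top z-y\big)+\frac12\big(2Ty-u_0^\top z\big)=\frac{Ty}2\ge\frac{T\eta}4.
\]
Since $\eta\ge16$, we get $f_U(x)-\min f_U\ge T\eta/4-5/4\ge T\eta/8$. Dividing both bounds by $N$ finishes the proof.
\end{proof}

\subsection{Lower Complexity Bound}

The next lemma shows that an inquiry exposes only one more link at each end of the explored part of the chain.

\begin{lem}\label{lem:oracle}
Let $1\le t\le T$, and let $x=(y,z)$ with
\begin{equation}\label{eq:span}
z\in\operatorname{span}\big(\{u_j:|j|\le t-1\}\cup\{v_1,\ldots,v_t\}\big).
\end{equation}
Then $l_U(x)$, $\nabla l_U(x)$ and $\nabla^2l_U(x)$ depend on $U$ only through $\{u_j:|j|\le t\}$ and $v_1,\ldots,v_t$.
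\end{lem}

\begin{proof}
Apart from the sum over $\cV$ in \eqref{eq:g}, the function $f_U$ involves no basis vector other than $u_0$. Put $r_w:=(1,w)/2$. For $s=0,1,2$, the $s$-th derivative of the sum over $\cV$ at $x$ is
\[
\phi^{(s)}\Big(\frac y2\Big)\sum_{w\in\cV}r_w^{\otimes s}
+\sum_{w\in\cV:\ w^\top z\ne0}\Big[\phi^{(s)}(r_w^\top x)-\phi^{(s)}\Big(\frac y2\Big)\Big]r_w^{\otimes s}.
\]
By Lemma \ref{lem:moments}, the first sum does not depend on $U$. By \eqref{eq:span}, each $w$ in the second sum involves some $u_j$ with $|j|\le t-1$, or one of $v_1,\ldots,v_t$. According to (a)--(d), such a $w$ is a fixed combination of the vectors listed in the lemma.
\end{proof}

We now choose the basis in response to the method, by the rotation argument of Nemirovski \cite{Nem92} that is also used in \cite{OS}.

\begin{thm}\label{thm:det}
Let $T\ge1$ and $R\ge144\,T^{3/2}\log(8T)$. For every deterministic second-order method $\cM$, there is a dataset with $n=3T+2$, $N=210T^2$ and $\|a_i\|\le1$, whose loss has a unique minimizer, of norm at most $R$, such that
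\[
\min_{1\le t\le T}l_{A,b}(x_t)-l^*_{A,b}\ \ge\ 2^{-15}\min\Big\{1,\frac R{T^{5/2}}\Big\}.
\]
\end{thm}

\begin{proof}
Set $\eta:=R/(18T^{3/2})\ge8\log(8T)$, and fix a unit vector $u_0$. Suppose that $\{u_j:|j|\le t-1\}$ and $v_1,\ldots,v_{t-1}$ have been chosen, and that $\cM$ now asks about $x_t=(y_t,z_t)$. Choose a unit vector $v_t$, orthogonal to the earlier vectors, such that $z_t$ satisfies \eqref{eq:span}. Then extend the orthonormal family by two more vectors $u_t$ and $u_{-t}$. There is room for this, because only $3t+1\le3T+1$ vectors have been used.

By Lemma \ref{lem:oracle}, all completions of the family to a basis give the same oracle answer at $x_t$. We return that answer. After $T$ inquiries the basis $U$ is complete, and $x_1,\ldots,x_T$ are exactly the points that $\cM$ generates on $l_U$. Each $z_t$ is orthogonal to $u_T$. The claim follows from Lemma \ref{lem:gap}, since $18\cdot1680<2^{15}$.
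\end{proof}

\section{An Upper Complexity Bound That Matches}\label{sec:upper}

Theorem \ref{thm:det} shows that order $\sqrt N$ inquiries can be necessary. We now attain this rate using only the oracle. The observation behind the method is that $\sum_{k\ge0}4^{-k}\phi''(2^{-k}t)$ is of order $1/(1+t^2)$, which is the curvature of a logarithmic barrier away from its pole. The rest is a short-step path-following analysis in the sense of \cite{NN}.

Let $R\ge2$ and $0<\eps\le1$, and assume that $l_{A,b}$ has a minimizer $x^*$ with $\|x^*\|\le R$. Put
\[
L:=Nl_{A,b},\qquad J:=\lceil\log_2(4R^2/\eps)\rceil,\qquad \nu:=(J+3)N,\qquad \bar\tau:=(J+3)/\eps.
\]
For $0<\tau\le2\bar\tau$, define
\begin{equation}\label{eq:F}
F_\tau(x):=\tau L(x)+\sum_{k=0}^JL(2^{-k}x)+\frac{\mu}2\|x\|^2,\qquad\mu:=\frac1{\tau R^2}.
\end{equation}
The choice of $J$ ensures that $\mu\ge4^{-J}$. The $J+1$ inquiries at the points $2^{-k}x$ provide $\nabla F_\tau(x)$ and $\nabla^2F_\tau(x)$ for every $\tau$.

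For given $\tau$ and $x$, we write $\|h\|_H^2:=h^\top\nabla^2F_\tau(x)h$ and denote the dual norm by $\|\cdot\|_*$. The Newton decrement is $\lambda_\tau(x):=\|\nabla F_\tau(x)\|_*$.

\begin{lem}\label{lem:sc}
Let $\Gamma:=\log\big(8^JN(2\bar\tau+J+1)\big)$ and $M:=4(1+\Gamma)$. Then
\[
|D^3F_\tau(x)[h,h,h]|\le2M\|h\|_H^3\qquad\text{for all }x,h\in\R^n.
\]
\end{lem}

\begin{proof}
Assume that $\|h\|_H=1$, and put $t_i:=r_i^\top x$ and $d_i:=|r_i^\top h|$. We first show that
\begin{equation}\label{eq:dikin}
d_i\le\min\{2^J,\ 6(1+|t_i|)\}.
\end{equation}
The bound $d_i\le\|h\|\le2^J$ follows from $\mu\ge4^{-J}$, and settles the case $|t_i|>2^J$. Otherwise, let $k\ge0$ be minimal with $2^k\ge|t_i|$. Then $k\le J$ and $\phi''(2^{-k}t_i)\ge\phi''(1)\ge1/9$. Hence $4^{-k}d_i^2/9\le1$, and $d_i\le3\cdot2^k\le6(1+|t_i|)$.

The nonquadratic terms of $F_\tau$ have the form $\alpha\phi(2^{-k}t_i)$ with $\alpha\in\{1,\tau\}$. By \eqref{eq:phi}, the third derivative of such a term along $h$ is at most
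\[
(2^{-k}d_i)\cdot\alpha4^{-k}\phi''(2^{-k}t_i)d_i^2
\]
in absolute value. The second factors sum to at most $\|h\|_H^2=1$. So, by \eqref{eq:dikin}, the terms with $2^{-k}|t_i|\le\Gamma$ contribute at most $6(1+\Gamma)$ in total. Each of the other terms contributes at most $\alpha8^Je^{-\Gamma}$, and these sum to at most $1$.
\end{proof}

Thus $M^2F_\tau$ is a standard self-concordant function. We use two classical consequences \cite[Section 4.1]{Nes}. If $M\lambda_\tau(x)\le1/4$ and $x^+:=x-\nabla^2F_\tau(x)^{-1}\nabla F_\tau(x)$, then
\begin{equation}\label{eq:newton}
F_\tau(x)-\min F_\tau\le\lambda_\tau(x)^2\le1,\qquad
M\lambda_\tau(x^+)\le\Big(\frac{M\lambda_\tau(x)}{1-M\lambda_\tau(x)}\Big)^2\le\frac19.
\end{equation}
The next lemma controls both the accuracy and the speed of the path of minimizers.

\begin{lem}\label{lem:path}
If $M\lambda_\tau(x)\le1/4$, then $\|\tau\nabla L(x)\|_*+\|\mu x\|_*\le5\sqrt\nu$. If in addition $\tau\ge1$, then $L(x)-L(x^*)\le\nu/\tau$.
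\end{lem}

\begin{proof}
Let $c_J:=\sum_{k=0}^J2^{-k}$, and write
\[
F_\tau(x)=(\tau+c_J)L(x)+B(x)+\frac\mu2\|x\|^2,\qquad B(x):=\sum_{k=0}^J\big[L(2^{-k}x)-2^{-k}L(x)\big].
\]
For $0<s\le1$ we have $0\le\phi(st)-s\phi(t)\le\log2$. The left inequality says that $(1+e^{-t})^s\le1+e^{-st}$, and the right one follows from convexity. Hence $0\le B\le(J+1)N$.

If $\tau\ge1$, then $F_\tau(x)\le F_\tau(x^*)+1$ by \eqref{eq:newton}, and so
\[
(\tau+c_J)\big(L(x)-L(x^*)\big)+\frac\mu2\|x\|^2\le(J+1)N+\frac32\le\nu.
\]
This proves the second assertion. If $\tau\le1$, then $\frac\mu2\|x\|^2\le F_\tau(0)+1\le\nu$. In both cases $\|\mu x\|_*\le\sqrt\mu\,\|x\|\le\sqrt{2\nu}$.

Next, if $u$ lies between $0$ and $t$, then $|\phi'(u)-\phi'(t)|\le(1+e^{|u|})^{-1}\le\sqrt{\phi''(u)}$. By the Cauchy--Schwarz inequality,
\[
|\nabla B(x)^\top h|\le\sum_{i,k}2^{-k}\sqrt{\phi''(2^{-k}r_i^\top x)}\;|r_i^\top h|\le\sqrt{(J+1)N}\,\|h\|_H .
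\]
Consequently $\|\tau\nabla L(x)\|_*\le\lambda_\tau(x)+\sqrt\nu+\sqrt{2\nu}$. The first assertion follows, since $2+2\sqrt2<5$.
\end{proof}

\begin{pro}\label{pro:upper}
There is a deterministic second-order method that finds an $\eps$-solution with $O\big(\sqrt N\log^{7/2}(NR/\eps)\big)$ inquiries.
\end{pro}

\begin{proof}
Start with $x=0$ and $\tau=\tau_0:=(18MNR)^{-2}$. Since $\|\nabla F_{\tau_0}(0)\|\le2N$, we have $M\lambda_{\tau_0}(0)\le2MNR\sqrt{\tau_0}=1/9$. Let $\theta:=1/(50M\sqrt\nu)$. While $\tau<\bar\tau$, replace $\tau$ by $\tau':=(1+\theta)\tau$ and take one Newton step for $F_{\tau'}$.

This preserves the inequality $M\lambda_\tau(x)\le1/9$. Indeed,
\[
\nabla F_{\tau'}(x)=\nabla F_\tau(x)+\theta\tau\nabla L(x)-\frac\theta{1+\theta}\mu x,\qquad
\nabla^2F_{\tau'}(x)\succeq\frac{\nabla^2F_\tau(x)}{1+\theta}.
\]
Lemma \ref{lem:path} gives $M\lambda_{\tau'}(x)\le\sqrt{1+\theta}\,(\frac19+\frac1{10})\le\frac14$, and \eqref{eq:newton} applies.

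At termination, Lemma \ref{lem:path} gives $L(x)-L(x^*)\le\nu/\bar\tau=N\eps$. The number of inquiries is $O(JM\sqrt\nu\log(\bar\tau/\tau_0))$. Each of $J$, $M$ and $\log(\bar\tau/\tau_0)$ is $O(\log(NR/\eps))$.
\end{proof}

We can now combine the bounds.

\begin{thm}\label{thm:main}
The inequalities \eqref{eq:main} hold for all $n,N\ge1$, $R\ge2$ and $0<\eps<2^{-15}$. If in addition $\eps\le N^{-1/2}$, then $\cC(n,N,R,\eps)$ equals $\min\{n,\sqrt N,R^{2/3}\}$ up to a factor $\log^{O(1)}(NR/\eps)$.
\end{thm}

\begin{proof}
For the upper bound, use the best of Proposition \ref{pro:upper} and the first two methods of Section \ref{sec:related}.

For the lower bound, let $m$ be the minimum on the left of \eqref{eq:main}. Put $T:=\lfloor cm\rfloor$ for a small absolute constant $c$. If $T=0$, then $\cC\ge1>cm$. Otherwise,
\[
3T+2\le n,\qquad210T^2\le N,\qquad144T^{3/2}\log(8T)\le R,\qquad2^{-15}R/T^{5/2}>\eps,
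\]
and Theorem \ref{thm:det} gives $\cC\ge T+1>cm$.

Finally, $S:=\min\{n,\sqrt N,R^{2/3}\}$ satisfies $S^{5/2}\le R\sqrt N$. So $(R/\eps)^{2/5}\ge S$ whenever $\eps\le N^{-1/2}$.
\end{proof}

\section{Lower Complexity Bound for Randomized Methods of Any Order}\label{sec:rand}

The construction of Section \ref{sec:det} conceals only two moments of the data, and it relies on the method being deterministic. We now remove both restrictions for the term $R^{2/3}$. In this section samples carry real weights:
\[
l_\omega(x):=\sum_i\omega_i\phi(r_i^\top x),\qquad\omega_i\ge0,\quad\sum_i\omega_i=1,\quad\|r_i\|\le1.
\]

We also give the method much more information. It knows the finite list of vectors $r_i$, and only $\omega$ is hidden. In each \emph{round} it chooses a batch of real vectors $h$ and receives the exact \emph{statistics} $\sum_ih_i\omega_i$. The batch may depend on a random seed and on earlier answers. After the last round the method outputs a point $\hat x$. All its rules are assumed measurable.

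Every partial derivative of $l_\omega$ at a given point is a statistic. So is every entry of $\sum_i\omega_id_ir_ir_i^\top$, for any multipliers $d_i$ chosen by the method.

\subsection{A Class of Layered Datasets}

Fix $q\ge1$. Constants in this section may depend on $q$, and $T$ is assumed large in terms of $q$. Let
\[
P:=\lceil T^{q+5}\rceil,\qquad 600\,T^{3/2}\log(6TP)\le R\le T^{q+8},\qquad\eta:=\frac R{60T^{3/2}}.
\]
Choose unit vectors $c_1,\ldots,c_P\in\R^d$ with $|c_i^\top c_j|\le1/(30T)$ for $i\ne j$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d=O(T^2\log P)$. The variable is $x=(y,z_0,\ldots,z_T,s)$, where $y,s\in\R$ and $z_k\in\R^d$. Thus $n=O(T^3\log T)$.

We introduce a \emph{starting sample} with margin
\[
m_{\rm st}(x):=\tfrac12\big(c_1^\top z_0/(10T)-y\big),
\]
and $T+1$ \emph{layers} of samples indexed by $(k,i,j)$, with $1\le i\le P$ and margins
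\begin{align*}
m_{kij}(x)&:=\tfrac12\big(y+c_j^\top z_{k+1}-c_i^\top z_k\big),&&0\le k<T,\quad 1\le j\le P,\\
m_{Tij}(x)&:=\tfrac1{10}\big(js+8y-c_i^\top z_T/T\big),&&j\in\{-1,1\}.
\end{align*}
For each pair $(k,i)$, let $\pi_k(i)$ be one of the admissible values of $j$. The maps $\pi=(\pi_0,\ldots,\pi_T)$ define a path
\[
i_0:=1,\qquad i_{k+1}:=\pi_k(i_k),
\]
which ends in a sign $i_{T+1}\in\{-1,1\}$. The starting sample gets weight $1$, and the sample $(k,i,j)$ gets weight
\begin{equation}\label{eq:weights}
\mathbf 1\{j=\pi_k(i)\}+\beta\Big(1+\frac{\gamma_{kij}}P\Big),\qquad\beta:=\frac1{8TP^2R}.
\end{equation}
The numbers $\gamma_{kij}$ will be Gaussian noise. We call the starting sample and the samples with $j=\pi_k(i)$ \emph{active}.

Let $g$ be the weighted sum of the losses of all these samples, and let $f$ be given by \eqref{eq:anchor} with $W=\eta$ and $D=R/3$. Dividing $f$ by its total weight gives the loss $l_\omega$. Any accurate solution reveals the end of the path.

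\begin{lem}\label{lem:decode}
Suppose that all $|\gamma_{kij}|\le P$. Then the weights are nonnegative, and $l_\omega$ has a unique minimizer, of norm at most $R$. Every $x$ with $i_{T+1}s\le0$ satisfies
\[
l_\omega(x)-\min l_\omega\ge c\,R/T^{q+8}
\]
for an absolute constant $c>0$.
\end{lem}

\begin{proof}
The second term of \eqref{eq:weights} lies in $[0,2\beta]$. Define $\bar x$ by
\[
y=\eta,\qquad z_k=12T\eta\,c_{i_k},\qquad s=6\eta\,i_{T+1}.
\]
Then $\|\bar x\|\le20T^{3/2}\eta=D$. Every active sample has margin at least $\eta/10$ at $\bar x$:
\begin{itemize}
\item The starting sample has margin $\eta/10$.
\item For $k<T$, the margin is $\eta/2$ if $i=i_k$, and at least $\frac12(1-\frac25-\frac25)\eta$ otherwise.
\item For $k=T$, the margin is $\eta/5$ if $i=i_T$, and at least $\frac1{10}(2-\frac25)\eta$ otherwise.
\end{itemize}
There are at most $3TP$ active samples. The layers contain at most $2TP^2$ samples, and each has loss at most $1+D\le R$ at $\bar x$. Therefore
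\[
g(\bar x)\le3TPe^{-\eta/10}+4TP^2\beta R\le1,
\]
and Lemma \ref{lem:anchor} applies.

Let $i_{T+1}s\le0$. The margins along the path satisfy
\[
20T\,m_{\rm st}(x)+2\sum_{k=0}^{T-1}m_{k\,i_k\,i_{k+1}}(x)+10T\,m_{T\,i_T\,i_{T+1}}(x)=T(i_{T+1}s-y).
\]
The coefficients on the left sum to $32T$. So if $y\ge\eta/2$, one of these margins is at most $-\eta/64$, and $g(x)\ge\eta/64$. Whatever the value of $y$, Lemma \ref{lem:anchor} now gives $f(x)-\min f\ge\eta/64-5/4\ge\eta/128$.

The total weight of $f$ is at most $4TP+3\eta+2n\le6TP+3\eta$. Hence the gap in $l_\omega$ is at least a constant times $\min\{1,\eta/(TP)\}$. This proves the lemma, because $R\le T^{q+8}$.
\end{proof}

\subsection{Lower Complexity Bound}

Now draw all $\pi_k(i)$ uniformly and all $\gamma_{kij}$ from the standard normal distribution, independently. We show that the path cannot be followed faster than one layer per round. The proof combines the pointer-chasing argument of Nisan and Wigderson \cite{NW} with the Gaussian channel bound for linear measurements, as used in sparse recovery \cite{PW}.

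\begin{pro}\label{pro:chase}
Consider any method that uses $T$ rounds with at most $T^q+1$ statistics of the numbers \eqref{eq:weights} in each round, and then outputs a real number $\hat s$. Then $\Pr(i_{T+1}\hat s\le0)\ge1/2-o(1)$ as $T\to\infty$, uniformly over such methods.
\end{pro}

\begin{proof}
We may disclose more than is requested. For each statistic, we report the contribution of each layer separately. At the end of round $t$, we also report $i_t$. Let $H_t$ consist of the seed and everything reported in the first $t$ rounds.

Each reported item is a function of the earlier items and of the data $(\pi_k,\gamma_k)$ of a single layer. By induction, the data of different layers are therefore conditionally independent given $H_t$.

We first bound the mutual information $I(\pi;H_T)$. A reported real number is a linear functional of the weights in one layer $k$. We may subtract its projection on the functionals already applied to that layer, and discard it if nothing remains. After normalization and a known shift, it takes the form
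\[
h^\top e(\pi_k)+(\beta/P)\,h^\top\gamma_k.
\]
Here $h$ is a unit vector orthogonal to the earlier functionals of the layer, and $e(\pi_k)$ is a $0$--$1$ vector with $P$ ones. Given $\pi$ and all earlier items, $h^\top\gamma_k$ is standard normal. Also $(h^\top e(\pi_k))^2\le P$. Since the Gaussian maximizes entropy for a given variance, this number adds at most $\frac12\log(1+P^3/\beta^2)=O(\log T)$ to the information about $\pi$. Each reported index adds at most $\log P$. By the chain rule,
\begin{equation}\label{eq:info}
I(\pi;H_T)\le I_0,\qquad I_0=O(T^{q+2}\log T).
\end{equation}

Let $\delta_t$ be the expected total variation distance between the conditional law of $i_{t+1}$ given $H_t$ and the uniform law. Then $\delta_0=0$. Fix $t<T$, and let $G$ consist of $H_t$ and the contributions of layer $t+1$ in round $t+1$. The remaining items of $H_{t+1}$, including $i_{t+1}=\pi_t(i_t)$, are functions of $H_t$ and of the other layers. Conditional independence thus has two consequences:
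\begin{itemize}
\item the law of $\pi_{t+1}$ given $H_{t+1}$ equals its law given $G$;
\item the law of $i_{t+1}$ given $G$ equals its law given $H_t$.
\end{itemize}
Let $\Delta_i(G)\in[0,1]$ be the total variation distance between the law of $\pi_{t+1}(i)$ given $G$ and the uniform law. We obtain
\[
\delta_{t+1}=\E\,\Delta_{i_{t+1}}(G)\le\delta_t+\frac1P\sum_{i=1}^P\E\,\Delta_i(G)
\le\delta_t+\Big(\frac1{2P}\sum_{i=1}^PI(\pi_{t+1}(i);G)\Big)^{1/2},
\]
where the last step uses the inequalities of Pinsker and Jensen. The values $\pi_{t+1}(i)$ are independent, so the last sum is at most $I(\pi_{t+1};G)\le I_0$.

By \eqref{eq:info}, $\delta_T\le T\sqrt{I_0/(2P)}=O(\sqrt{\log T/T})$. Since $\hat s$ is a function of $H_T$, we conclude that $\Pr(i_{T+1}\hat s\le0)\ge1/2-\delta_T$.
\end{proof}

\begin{thm}\label{thm:rand}
For every $q\ge1$ there is a constant $C$ with the following property. For all $T\ge C$ and $R\ge CT^{3/2}\log T$, there is a list of at most $T^C$ samples in dimension $n\le CT^3\log T$ such that the following holds. For every randomized method with $T$ rounds of at most $T^q$ statistics each, there are weights $\omega$ for which $l_\omega$ has a unique minimizer, of norm at most $R$, and
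\[
\Pr\Big(l_\omega(\hat x)-\min l_\omega\ge\frac1C\min\Big\{1,\frac R{T^{q+8}}\Big\}\Big)\ge\frac13.
\]
\end{thm}

\begin{proof}
We may assume that $R\le T^{q+8}$. Use the random dataset above. One additional statistic reveals the total weight, so the method can be simulated from statistics of the numbers \eqref{eq:weights}. If the answers are not those of a valid dataset, the simulation continues arbitrarily.

With probability $1-o(1)$, all $|\gamma_{kij}|\le P$. By Proposition \ref{pro:chase}, with probability at least $1/3$ this event occurs and the last coordinate $\hat s$ of $\hat x$ satisfies $i_{T+1}\hat s\le0$. Hence there is a fixed pair $(\pi,\gamma)$, with all $|\gamma_{kij}|\le P$, for which $i_{T+1}\hat s\le0$ has probability at least $1/3$ over the seed. Lemma \ref{lem:decode} completes the proof.
\end{proof}

\begin{cor}\label{cor:order}
Fix integers $p\ge1$ and $m\ge0$. There are $c,C>0$ such that the following holds for all large $R$. Suppose that a randomized method evaluates all derivatives of order at most $p$ at up to $R^m$ points per round. If it finds an $R^{-C}$-solution with probability greater than $2/3$ on every weighted dataset with a minimizer of norm at most $R$, then it needs at least $c(R/\log R)^{2/3}$ rounds in the worst case.
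\end{cor}

\begin{proof}
Take $q:=2m+4p$ and $T:=\lfloor c(R/\log R)^{2/3}\rfloor$, with $c$ small. For large $R$ we have $T\le R\le T^2$ and $n+1\le T^4$. One round then consists of at most $R^m(n+1)^p\le T^q$ statistics, and Theorem \ref{thm:rand} applies.
\end{proof}

The method of \cite{Ball} applies to weighted losses as well. It matches Corollary \ref{cor:order} up to logarithmic factors for every $p\ge2$, while being deterministic and making one second-order inquiry per round.

\section{Concluding Remarks}

We have determined the deterministic second-order complexity of binary logistic regression for $\eps\le N^{-1/2}$, up to logarithmic factors. For weighted data and inverse polynomial accuracy, the dimension-free term $R^{2/3}$ remains optimal against much stronger methods. The datasets of Section \ref{sec:det} can also be given the property, required in \cite{OS}, that the optimal intercept is zero. It suffices to replace each sample $(a,b)$ by the pair $(a,b)$ and $(-a,-b)$, which leaves the loss \eqref{eq:problem} unchanged.

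Two questions remain open. At constant accuracy, with $n$ and $N$ unrestricted, \eqref{eq:main} only places the exponent of $R$ between $2/5$ and $2/3$. Also, we have shown the terms $n$ and $\sqrt N$ to be optimal only for deterministic methods of order two.

\end{document}
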